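# Balanced Subproduct Trees: Stable Fast Interpolation and Applications

Claude

*Autonomous unpublished manuscript*

**Abstract**

The classical $O(n\log^2 n)$ algorithms for expanding $\prod_i(x-x_i)$ and for interpolating at $n$ points are regarded as numerically unstable, and their known analyses call for $\Omega(n)$ guard bits. These algorithms leave the order of the points open. We ask how much of the loss is caused by this order. Let $u$ be the unit roundoff and $c$ a sufficiently large absolute constant. We show that any $n$ complex points can be ordered, deterministically and with $\tilde O(n)$ bit operations, such that the subproduct tree expands the product with normwise relative error $n^{O(1)}u$ for all $u\le n^{-c}$. Now let the points be distinct and in the closed unit disk, let $\kappa$ be the 1-norm of their inverse Vandermonde matrix, and let $u\le n^{-c}/\kappa$. Then classical fast interpolation, with two small changes to its divisions, has residual $n^{O(1)}\kappa u$ relative to the data. If some point has modulus one, merely rounding the exact solution can cause a residual of $\kappa u$.

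We give three applications for points in the unit disk. The first is a multipoint evaluation algorithm with $O(n\log^4 n)$ operations which does not depend on $u$, is exact in exact arithmetic, and loses only $O(\log n)$ bits on every point set. The second is an interpolation algorithm of the same cost which is backward stable, up to a factor $n^{O(1)}$, for $u\le n^{-c}/\kappa^2$. The third is a bit complexity bound for interpolation without a term quadratic in $n$.

**Keywords**

subproduct tree, numerical stability, polynomial interpolation, multipoint evaluation, polynomial division, discrepancy

## 1. Introduction

We consider the fast algorithms of Moenck and Borodin [12] in floating-point arithmetic. Given points $x_1,\dots,x_n\in\mathbb C$, they multiply the factors $x-x_i$ along a binary tree to obtain $g(x):=\prod_i(x-x_i)$. The same tree then serves to evaluate a polynomial at all points, or to find the polynomial $F$ of degree less than $n$ with prescribed values $F(x_i)=v_i$. We write $\|\cdot\|$ for the 1-norm of the coefficient vector and $u$ for the unit roundoff. An algorithm *loses $b$ bits* if its error, relative to the size of the data, is $2^bu$. For distinct points in the closed unit disk, we set

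$$\kappa:=\max_i\|\ell_i\|\ge1,$$

where $\ell_1,\dots,\ell_n$ are the Lagrange polynomials. Thus $n\kappa$ is the 1-norm condition number of the Vandermonde matrix $(x_i^j)$.

Kirrinnis [9], Kobel and Sagraloff [10], and Pan and Tsigaridas [15] have shown that $\tilde O(n)$ guard bits suffice for the trees if the points lie in the unit disk.¹ This holds for every order of the points, and in that generality it cannot be improved. Even for the roots of unity, where $\kappa=1$, the subproduct tree can lose $\Omega(n)$ bits in counterclockwise order and $\Omega(\sqrt n)$ bits in random order (Remark 8). However, we are free to choose the order. How many bits are lost under the best choice?

We prove that the subproduct tree then loses only $O(\log n)$ bits, for arbitrary complex points (Theorem 7). For distinct points in the unit disk and $u\le n^{-c}/\kappa$, the residual of fast interpolation shows a loss of only $\log\kappa+O(\log n)$ bits (Theorem 12). Apart from the order, we make two small changes to the textbook method: we skip one layer of the remainder tree, and we add correction steps to the Newton division. The term $\log\kappa$ is unavoidable, including its coefficient 1, whenever the largest point has modulus one. The order is computed in softly linear time from $O(\log n)$ bits of each point, and it does not depend on $u$. Our results are asymptotic, and we make no attempt to keep the constants in front of $\log n$ small.

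Previous work has dealt with the instability, which is discussed in [11], by replacing the algorithm. Multipole and hierarchical methods [5, 14, 21] use expansions that are truncated according to a given tolerance. Moroz [13] evaluates a polynomial of norm $2^\tau$ to $L$ bits at $n$ points of the unit disk with $\tilde O(n(L+\tau))$ bit operations. He uses local approximations whose degree grows with $L$, and a working precision of $O(L+\tau+\log n)$ bits. Reordering is an established remedy for the *sequential* algorithms of quadratic cost, where the Leja order is the usual choice [3, 17]. We are not aware of an earlier subexponential error bound for the fast trees at general complex points under any order.

Our main tool is a splitting theorem. Any even number of points in the plane can be halved so that the two halves differ by $O(1)$ on each bump $t^2/(|x-z|^2+t^2)$, simultaneously for all centers $z$ and all widths $t$. Integration over $t$ turns these bumps into the logarithmic potential. Repeated halving therefore yields a tree in which the norm is multiplicative up to a factor $n^{O(1)}$. Each rounding error reaches the root multiplied by one cofactor, so this factor is paid a constant number of times and not once per layer.

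The proof of the splitting theorem combines the rounding method of Beck and Fiala [1] with a quadtree. Its closest analytic relatives are Yulmukhametov's approximation of subharmonic functions by moment matching, and his splitting of entire functions with zeros in a strip [22, 23]. Low-discrepancy colorings for kernels of a given width appear in [4, 16, 20].

Section 3 contains the applications, all for points in the unit disk. For evaluation at clustered points, no order can save the remainder tree. Nevertheless, a combination of balanced trees evaluates with $O(n\log^4 n)$ operations and a loss of $O(\log n)$ bits on every point set (Section 3.1). Like the FFT, it is a single exact algorithm for all precisions. It attains the bound of Moroz with a working precision of $L+\tau+O(\log n)$ bits. From it, we derive backward stable interpolation for $u\le n^{-c}/\kappa^2$ (Section 3.2). Finally, we remove the term $n^2$ from the bit complexity bounds for interpolation in [10, 15] (Section 3.3).

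¹ The notation $\tilde O(\cdot)$ hides polylogarithmic factors.

## 2. Stable Fast Polynomial Interpolation

Let $n\ge4$ be a power of two; other values are treated in Remark 13. We write $A\lesssim B$ if $A\le n^{O(1)}B$ with an absolute exponent, and $A\approx B$ if $A\lesssim B\lesssim A$. In each statement, $c$ is a sufficiently large absolute constant.

We use the standard model without overflow or underflow. Each arithmetic operation on complex numbers returns the exact result times $1+\delta$, where $|\delta|\le u$ and $\delta$ is otherwise arbitrary. Constants, such as roots of unity, have relative error at most $u$. The points are supplied with error at most $u\max(1,|x_i|)$, the values with error at most $u\|v\|_\infty$, and an input polynomial $f$ with error at most $u\|f\|$.

Polynomials are multiplied by the FFT, which has relative error $O(u\log n)$ in the 2-norm [8, Theorem 24.2]. Hence, for $u\le n^{-c}$, there is an $\eta$ with $u\le\eta\lesssim u$ such that the computed product of polynomials $A,B$ of degree at most $n$ has error at most

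$$\eta\,\|A\|\,\|B\|.\tag{1}$$

For $S\subseteq[n]:=\{1,\dots,n\}$, we put $g_S:=\prod_{i\in S}(x-x_i)$ and $\theta_S:=|S|/n$. The *nodes* of the tree are $[n]$ and, recursively, the first half $S'$ and the second half $S''$ of each node $S$ with $|S|>1$. Computed quantities carry a tilde.

**Algorithm 1 (Interpolation).** Put the points into a balanced order (Corollary 4).

1. *Subproduct tree.* Compute $g_S=g_{S'}g_{S''}$ for all nodes, from the leaves to the root.
2. *Remainder tree.* Let $f:=g'$. Compute $f\bmod g_S$ directly for the four nodes of size $n/4$. For each smaller node $S$, reduce the remainder of its parent modulo $g_S$. All divisions use Algorithm 9. The leaves hold $\lambda_i:=g'(x_i)$.
3. *Linear combination.* Set $F_{\{i\}}:=\mu_i:=v_i/\lambda_i$, and compute $F_S:=F_{S'}g_{S''}+F_{S''}g_{S'}$ from the leaves to the root. Return $F_{[n]}=\sum_i\mu_i\,g_{[n]\setminus\{i\}}$.

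The three steps take $O(n\log^2n)$ operations, and in exact arithmetic they return $F$; see [6, Chapter 10].

### 2.1. Balanced Orders

For $z\in\mathbb C$ and $t>0$, let

$$\varphi_{z,t}(x):=\frac{t^2}{|x-z|^2+t^2},\qquad \operatorname{disc}_{z,t}(S):=\Big|\sum_{i\in S}\varphi_{z,t}(x_i)-\theta_S\sum_{i\in[n]}\varphi_{z,t}(x_i)\Big|.$$

**Definition 2 (Balanced order).** An order of the points is *balanced* if $\operatorname{disc}_{z,t}(S)\le C_0+1$ for all nodes $S$, all $|z|\le2$, and all $t\in[n^{-2},n]$. Here, $C_0$ is the constant of Theorem 3. A set is *admissible* if it is a node, or of the form $S\setminus T$ with nodes $T\subseteq S$.

**Theorem 3 (Halving).** *There is an absolute constant $C_0$ with the following property. For even $m$ and any $y_1,\dots,y_m\in\mathbb C$, there are signs $\varepsilon_i\in\{\pm1\}$ with $\sum_i\varepsilon_i=0$ and*

$$\Big|\sum_i\varepsilon_i\,\varphi_{z,t}(y_i)\Big|\le C_0\qquad\text{for all }z\in\mathbb C,\ t>0.$$

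*If the $y_i$ are Gaussian integers of modulus at most $2^b$, such signs can be computed deterministically with $m(b+\log m)^{O(1)}$ bit operations.*

*Proof.* See Appendix A.1. □

**Corollary 4.** *Any $n$ complex points have a balanced order. It can be computed deterministically with $\tilde O(n)$ bit operations from approximations with error $n^{-c}\max(1,|x_i|)$.*

*Proof.* Choose points $\hat x_i\in n^{-3}\mathbb Z[\mathrm i]$ of modulus at most $2n^2$ such that either $|\hat x_i-x_i|\le n^{-3}$, or both $\hat x_i$ and $x_i$ have modulus at least $n^2$. Let $z$ and $t$ be as in Definition 2. The function $\varphi_{z,t}$ is $n^2$-Lipschitz, and it is at most $1/n$ for $|x|\ge n^2$. So passing from the $x_i$ to the $\hat x_i$ changes each discrepancy by at most 1.

Now split the $\hat x_i$ recursively by Theorem 3. This applies with $b=O(\log n)$, since the family of all $\varphi_{z,t}$ is invariant under scaling. The root has discrepancy 0, and a child of $S$ has discrepancy at most $\frac12\operatorname{disc}_{z,t}(S)+\frac12C_0$. Hence all nodes have discrepancy at most $C_0$ with respect to the $\hat x_i$. □

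For points in the unit disk, we will also need lower bounds on a slightly larger circle. We define

$$\rho:=1+\frac1n,\qquad\chi:=\max\Big(1,\ \max_{|z|=\rho}\frac{\|g\|}{|g(z)|}\Big).$$

**Theorem 5 (Norms in a balanced tree).** *Let $x_1,\dots,x_n\in\mathbb C$ be in balanced order. There are $a_1,\dots,a_n>0$ such that $a(S):=\prod_{i\in S}a_i$ satisfies*

$$\|g_S\|\approx a(S)\qquad\text{for all admissible }S.$$

*If all $|x_i|\le1$, then also $|g_S(z)|\gtrsim a(S)\,\chi^{-\theta_S}$ for all admissible $S$ and $|z|=\rho$.*

*Proof.* Define the smoothed potentials

$$U_S(z,t):=\frac12\sum_{i\in S}\ln\big(|z-x_i|^2+t^2\big),\qquad U:=U_{[n]},$$

and set $t_0:=n^{-2}$ and $\ln a_i:=U_{\{i\}}(0,n)+\frac1n\big(\ln\|g\|-U(0,n)\big)$.

Let $S$ be admissible and $|z|\le2$. The discrepancy of $S$ is at most $2C_0+2$, and $t\,\partial_tU_S=\sum_{i\in S}\varphi_{z,t}(x_i)$. Therefore $U_S-\theta_SU$ changes by $O(\ln n)$ as $t$ runs from $t_0$ to $n$. At $t=n$, each summand of $U$ is $\frac1{2n}$-Lipschitz in $z$, so replacing $z$ by $0$ changes $U_S-\theta_SU$ by at most 1. By the definition of the $a_i$, this gives

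$$U_S(z,t_0)-\ln a(S)=\theta_S\big(U(z,t_0)-\ln\|g\|\big)+O(\ln n).\tag{2}$$

Next, we show that every $S\subseteq[n]$ satisfies

$$\max_{|z|\le1}U_S(z,t_0)=\ln\|g_S\|+O(\ln n).\tag{3}$$

The lower bound follows from $U_S\ge\ln|g_S|$ and $\max_{|z|\le1}|g_S(z)|\ge\|g_S\|/(n+1)$. For the upper bound, let $\zeta\in\mathbb C$ be random with density $\pi^{-1}(1+|\zeta|^2)^{-2}$. Then $\mathbb E|\zeta|=\pi/2$, and Jensen's formula yields

$$\mathbb E\ln|w+t\zeta|=\int_0^\infty\ln\max(|w|,ts)\,\frac{2s\,ds}{(1+s^2)^2}=\frac12\ln\big(|w|^2+t^2\big).$$

For $|z|\le1$, we conclude that

$$U_S(z,t_0)=\mathbb E\ln|g_S(z+t_0\zeta)|\le\ln\|g_S\|+n\,\mathbb E\ln(1+t_0|\zeta|)\le\ln\|g_S\|+1.$$

This proves (3). Taking the maximum over $|z|\le1$ in (2), and using (3) for $S$ and for $[n]$, we obtain the first claim.

If all $|x_i|\le1$ and $|z|=\rho$, then $|z-x_i|\ge1/n$, and so $0\le U_S(z,t_0)-\ln|g_S(z)|\le1$. The second claim now follows from (2) and $U(z,t_0)\ge\ln|g(z)|\ge\ln\|g\|-\ln\chi$. □

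A polynomial factor is necessary here: for $g=x^n-1$ and any leaf $S$, we have $\|g_S\|\,\|g/g_S\|=n\|g\|$.

For an arbitrary factorization, the product of the norms of the factors can exceed the norm of the product exponentially, and the Gelfond–Mahler inequality and its refinements bound this excess; see [2]. The preceding proof shows that a well-chosen factorization does far better.

**Corollary 6.** *Every $g\in\mathbb C[x]$ of even degree $n\ge2$ is a product of two polynomials $g_1,g_2$ of degree $n/2$ such that*

$$\max_D|g_1|\cdot\max_D|g_2|\le n^{O(1)}\max_D|g|\qquad\text{for all closed disks }D\subset\mathbb C\text{ simultaneously.}$$

*Proof.* Split the roots by Theorem 3. The discrepancy bound is invariant under affine substitutions, so we may take $D$ to be the unit disk. The proof of Theorem 5 uses only the discrepancy bound for the set $S$ in question. It thus applies to both halves, and $a(S)\,a([n]\setminus S)=\|g\|$. □

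### 2.2. Stable Subproduct Trees

From now on, $N=n^{O(1)}$ is fixed such that $a(S)/N\le\|g_S\|\le Na(S)$ for all admissible $S$.

**Theorem 7.** *Let $x_1,\dots,x_n\in\mathbb C$ be in balanced order, and let $u\le n^{-c}$. Then Step 1 of Algorithm 1 satisfies*

$$\|\tilde g_S-g_S\|\lesssim u\,\|g_S\|\qquad\text{for all nodes }S.$$

*For arbitrary weights $\mu_i$ at the leaves, the recursion in Step 3 satisfies*

$$\Big\|\tilde F_{[n]}-\sum_i\mu_i\,g_{[n]\setminus\{i\}}\Big\|\lesssim u\sum_i|\mu_i|\,\|g_{[n]\setminus\{i\}}\|.$$

*Proof.* Let $E_S:=\tilde g_S-g_S$. At an inner node,

$$E_S=E_{S'}g_{S''}+E_{S''}g_{S'}+e_S,$$

where $e_S$ is the sum of $E_{S'}E_{S''}$ and the rounding error of the multiplication. At a leaf, we put $e_S:=E_S$, so that $\|e_S\|\le uNa(S)$. Unrolling the recursion gives the exact identity

$$E_S=\sum_{\text{nodes }T\subseteq S}e_T\,g_{S\setminus T},\tag{4}$$

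which has fewer than $2n$ terms.

Let $\alpha:=10nN^3\eta$. For large $c$, we have $\alpha^2\le\eta\le1$. We show $\|E_S\|\le\alpha\,a(S)$ by induction. If this holds for all nodes strictly below $S$, then $\|\tilde g_T\|\le2Na(T)$ for those nodes. By (1), every node $T\subseteq S$ then satisfies

$$\|e_T\|\le(\alpha^2+4N^2\eta)\,a(T)\le5N^2\eta\,a(T).$$

Since $S\setminus T$ is admissible and $a(T)\,a(S\setminus T)=a(S)$, identity (4) gives $\|E_S\|\le\alpha\,a(S)$. This proves the first claim.

For the second claim, let $b(S):=a(S)\sum_{i\in S}|\mu_i|/a_i$. Then

$$\|F_S\|\le Nb(S),\qquad b(S)=b(S')a(S'')+b(S'')a(S'),\qquad b(T)\,a(S\setminus T)\le b(S).$$

The error $D_S:=\tilde F_S-F_S$ vanishes at the leaves. At inner nodes it obeys $D_S=D_{S'}g_{S''}+D_{S''}g_{S'}+d_S$, where $d_S$ is the sum of $\tilde F_{S'}E_{S''}+\tilde F_{S''}E_{S'}$ and the rounding errors at $S$.

Assume that $\|\tilde F_T\|\le2Nb(T)$ for all nodes strictly below $S$. Then $\|d_T\|\le\alpha'b(T)$ for all inner nodes $T\subseteq S$, with $\alpha'=O(N\alpha+N^2\eta)\lesssim u$. Unrolling as in (4) gives $\|D_S\|\le2nN\alpha'b(S)$. For large $c$, this is at most $Nb(S)$, which completes the induction. Finally, $b([n])\le N\sum_i|\mu_i|\,\|g_{[n]\setminus\{i\}}\|$. □

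*Remark* 8. The choice of the order matters even for the roots of unity, where $\|g\|=2$. Let $S$ be the first half of $[n]$. The monic polynomial $g/g_S$ has modulus at least 1 somewhere on the unit circle. Hence relative errors of size $u$ in the coefficients of $g_S$ alone can change $g$ by $u\|g_S\|$.

On the unit circle, the nonnegative function $\ln\|g_S\|-\ln|g_S|$ has mean $\ln\|g_S\|$, and its first Fourier coefficient has modulus $\frac12|\sum_{i\in S}x_i|$. Thus $\ln\|g_S\|\ge\frac12|\sum_{i\in S}x_i|$. In counterclockwise order, this is at least $n/(2\pi)$. In random order, it is $\Omega(\sqrt n)$ with constant probability, by the central limit theorem for sampling without replacement.

### 2.3. Stable Remainder Trees

We need a fast division whose residual is as small as that of the rounded exact quotient. Newton's method achieves this if each step is repeated and the quotient is corrected once.

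**Algorithm 9 (Division).** Let $G$ be monic of degree $m$, and let $f$ have degree at most $m+d-1$. Put $p(x):=x^mG(1/x)$ and $\phi(x):=x^{m+d-1}f(1/x)\bmod x^d$.

1. Set $h:=1$. For $j=2,4,8,\dots$, with the last value replaced by $d$, perform $h:=h+h(1-ph)\bmod x^j$ twice. (For $d=1$, there is nothing to do.)
2. Modulo $x^d$, set $q_0:=h\phi$ and $q_1:=q_0+h(\phi-pq_0)$.
3. Return $\tilde Q:=x^{d-1}q_1(1/x)$ and $\tilde R:=(f-\tilde QG)\bmod x^m$.

The cost is $O((m+d)\log(m+d))$ operations.

**Theorem 10 (Numerical division).** *Let $K\ge\|G\|\cdot\|p^{-1}\bmod x^d\|$. Suppose that sums have relative error at most $\eta$, and that products satisfy* (1), *where a truncation of $p$ is counted with the norm $\|G\|$. If $\eta K^4$ is below a suitable absolute constant, then*

$$\|f-\tilde QG-\tilde R\|=O(\eta)\,\big(\|f\|+\|G\|\,\|f\operatorname{div}G\|\big).$$

*Proof.* See Appendix A.2. □

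The fourth power is the reason why the remainder tree starts at nodes of size $n/4$. Its error is governed by the following norm on polynomials of degree at most $n$:

$$\|f\|_*:=\|f\|+\max_{\text{nodes }S,\ |S|\le n/4}\|g_S\|\,\|f\operatorname{div}g_S\|.$$

**Theorem 11.** *Let $x_1,\dots,x_n$ lie in the closed unit disk and be in balanced order, and let $u\le n^{-c}/\chi$. Let $\tilde f$ approximate $f$, both of degree at most $n$. Applied to $\tilde f$, the remainder tree of Algorithm 1 returns every $f(x_i)$ with error*

$$\lesssim\|\tilde f-f\|+u\,\|f\|_*.$$

*Moreover, $\|f\|_*\lesssim\chi^{1/4}\|f\|$.*

*Proof.* The quotient $f\operatorname{div}g_S$ is the polynomial part of the Laurent series of $f/g_S$ in $|z|>1$. By Cauchy's estimate,

$$\|f\operatorname{div}g_S\|\le(n+1)\max_{|z|=\rho}|f(z)/g_S(z)|.\tag{5}$$

On this circle, $|f(z)|\le e\|f\|$. So Theorem 5 yields $\|f\|_*\lesssim\chi^{1/4}\|f\|$.

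The reversal of $x^n\operatorname{div}g_S$ is $p^{-1}\bmod x^{n-|S|+1}$, where $p$ is the reversal of $g_S$. Hence, taking $f=x^n$, we see that a common $K\lesssim\chi^{1/4}$ serves for all divisions in the tree. Algorithm 9 uses the divisor only as a factor in products. By Theorem 7, we may therefore regard each division as a division by the exact $g_S$, after enlarging $\eta$ by a factor $n^{O(1)}$. For large $c$, Theorem 10 applies.

Fix $i$, and let $S_1\supset\dots\supset S_l=\{i\}$ be the path from the node of size $n/4$ to the leaf. Let $\tilde r_0:=\tilde f$, let $\tilde r_j$ be the computed remainder at $S_j$, and let $\tilde Q_j$ be the computed quotient. Define

$$\Delta_0:=f-\tilde f,\qquad\Delta_j:=\Delta_{j-1}+\big(\tilde r_{j-1}-\tilde Q_jg_{S_j}-\tilde r_j\big).$$

By induction, $\tilde r_j=(f-\Delta_j)\bmod g_{S_j}$ for $j\ge1$. In particular, the final error is $|\Delta_l(x_i)|\le\|\Delta_l\|$.

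Write $\hat f:=f-\Delta_{j-1}$. For $j\ge2$, let $P:=S_{j-1}$, with children $S:=S_j$ and $T$. Then

$$\tilde r_{j-1}=\hat f-g_P\cdot(\hat f\operatorname{div}g_P),\qquad\tilde r_{j-1}\operatorname{div}g_S=\hat f\operatorname{div}g_S-g_T\cdot(\hat f\operatorname{div}g_P).$$

Since $\|g_S\|\,\|g_T\|\le N^3\|g_P\|$, it follows that

$$\|\tilde r_{j-1}\|+\|g_{S_j}\|\,\|\tilde r_{j-1}\operatorname{div}g_{S_j}\|\le3N^3\|\hat f\|_*.$$

The same bound holds for $j=1$, because $\tilde r_0=\hat f$. Theorem 10 now gives

$$\|\Delta_j\|\le\|\Delta_{j-1}\|+O(\eta N^3)\big(\|f\|_*+\|\Delta_{j-1}\|_*\big)\le2\|\Delta_{j-1}\|+O(\eta N^3)\|f\|_*.$$

In the last step, we used $\|\Delta_{j-1}\|_*\lesssim\chi^{1/4}\|\Delta_{j-1}\|$ and the bound on $u$. As $2^l\le n$, the claim follows. □

### 2.4. Fast Interpolation: Error Analysis

It remains to combine the three steps. The point to notice is that the remainder tree is applied to $g'$, and that for this particular polynomial the factor $\chi^{1/4}$ does not occur.

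**Theorem 12.** *Let $x_1,\dots,x_n$ be distinct points in the closed unit disk, and let $u\le n^{-c}/\kappa$. With $\tilde O(n)$ bit operations for the order and $O(n\log^2n)$ floating-point operations, Algorithm 1 returns a polynomial $\tilde F$ of degree less than $n$ with*

$$\max_i|\tilde F(x_i)-v_i|\le n^{O(1)}\,\kappa\,u\,\|v\|_\infty.$$

*In particular, $\|\tilde F-F\|\le n^{O(1)}\kappa^2u\,\|v\|_\infty$.*

*Proof.* From $g=(x-x_i)\lambda_i\ell_i$, we get

$$\|g\|\le2\kappa\,|\lambda_i|\qquad\text{for all }i.\tag{6}$$

For $|z|=\rho$, the partial fraction expansions of $1/g$ and $g'/g$ give

$$\frac1{|g(z)|}\le n^2\max_i\frac1{|\lambda_i|},\qquad\Big|\frac{g'(z)}{g(z)}\Big|\le n^2.\tag{7}$$

By (6) and (7), we have $\chi\le2n^2\kappa$, so Theorem 11 applies. By (5) and (7), $\|g'\operatorname{div}g_S\|\lesssim\|g_{[n]\setminus S}\|$. Theorem 5 then shows that $\|g'\|_*\lesssim\|g\|$.

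The derivative of $\tilde g$ approximates $g'$ with error $\lesssim u\|g\|$, by Theorem 7. Hence Theorem 11 and (6) give

$$|\tilde\lambda_i-\lambda_i|\lesssim u\|g\|\le2\kappa u\,|\lambda_i|.$$

For large $c$, the computed weights therefore have the form $\tilde\mu_i=\hat v_i/\lambda_i$, with $|\hat v_i-v_i|\lesssim\kappa u\|v\|_\infty$ and $|\hat v_i|\le2\|v\|_\infty$. By Theorem 7,

$$\Big\|\tilde F-\sum_i\hat v_i\ell_i\Big\|\lesssim u\sum_i|\hat v_i|\,\|\ell_i\|\lesssim\kappa u\,\|v\|_\infty.$$

Evaluating at the $x_i$ proves the first bound. The second one follows from $\tilde F-F=\sum_i(\tilde F(x_i)-v_i)\,\ell_i$. □

*Remark* 13. (a) The residual bound is optimal up to the factor $n^{O(1)}$ for every point set with some $|x_j|=1$. Choose $v$ to be a unit vector for which $F=\ell_i$ has norm $\kappa$. Suitable relative errors of size $u$ in the coefficients of this exact solution change $F(x_j)$ by $\kappa u$.

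(b) If the number $m$ of points is not a power of two, we add $n-m$ points at the origin and give them weight zero. Step 1 then yields $x^{n-m}g$. In Step 2 we evaluate the derivative of the original $g$, and Step 3 yields $x^{n-m}F$. The factor $x^{n-m}$ does not affect norms and has modulus at least 1 for $|z|=\rho$. So (6) and (7) remain valid with $x^{n-m}g$ in the denominators, and the proof is unchanged.

## 3. Applications

### 3.1. Stable Multipoint Evaluation at Arbitrary Points of the Disk

Some dependence on the points in Theorem 11 is unavoidable. If all points equal 1 and $f=x^{n/4}$, the first remainder is $x^{n/4}-(x-1)^{n/4}$ in every order, and rounding it can cost $\Omega(n)$ bits. We now reduce evaluation at arbitrary points of the unit disk to instances with $\chi\le2$.

The first two steps of the reduction are those of multipole methods [5, 7, 14]. The third step replaces their truncated expansions by exact balanced trees. It is related to Ritzmann's observation that evaluation is cheap at points of modulus $O(1/n)$ [18]; see also [19].

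*Passing to Cauchy sums.* Let $\deg f<n$ and $y_j:=\rho\,e^{2\pi\mathrm ij/n}$ for $j\in[n]$. Lagrange's formula reads

$$f(x)=\big(1-(x/\rho)^n\big)\sum_{j}\frac{w_j}{y_j-x},\qquad w_j:=\frac{y_jf(y_j)}n.\tag{8}$$

One scaled FFT gives all $w_j$ with error $\lesssim u\|f\|$.

*Forming blocks.* Take dyadic approximations $\hat x_i,\hat y_j$ with error at most $1/(100n)$, and consider the quadtree of $[-2,2)^2$. We assign the pair $(i,j)$ to the largest square containing $\hat x_i$ whose center $\gamma$ and side $s$ satisfy $|\hat y_j-\gamma|\ge5s$.

The root fails this test. Since $|y_j-x_i|\ge1/n$, the square of side $1/(8n)$ passes it. Hence $s\ge1/(8n)$, and

$$|x_i-\gamma|\le s,\qquad|y_j-\gamma|\ge4s.$$

The pairs assigned to one square form a block $I\times J$. The parent square fails the test, so $|\hat y_j-\gamma|<11s$. Each index therefore occurs in $O(1)$ blocks per level, and the sum of $|I|+|J|$ over all nonempty blocks is $O(n\log n)$.

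Within a block, we put $t_i:=(x_i-\gamma)/(2s)$, $\sigma_j:=2s/(y_j-\gamma)$, and $w'_j:=w_j/(y_j-\gamma)$. Then $|t_i|,|\sigma_j|\le\frac12$ and $|w'_j|\lesssim\|f\|$, and

$$\sum_{j\in J}\frac{w_j}{y_j-x_i}=\sum_{j\in J}\frac{w'_j}{1-\sigma_jt_i}.\tag{9}$$

The computed $t_i$ and $\sigma_j$ have error $\lesssim u$, and the computed $w'_j$ have error $\lesssim u\|f\|$.

*Evaluating a block.* Pad both lists of points with zeros to a common length $m\le n$, where $m$ is a power of two and $m\le2(|I|+|J|)$. Let $\nu=O(\log n)$ be the least power of two with $2^\nu\ge4n$. Replace each $\sigma_j$ and each $t_i$ by its $\nu$ rotations by the $\nu$-th roots of unity. All added $\sigma$-points receive weight zero.

The two lists now have $M:=m\nu$ points each, and their products are

$$G=\prod_j(x^\nu-\sigma_j^\nu),\qquad\hat G=\prod_i(x^\nu-t_i^\nu).$$

Both $\sum_j|\sigma_j|^\nu$ and $\sum_i|t_i|^\nu$ are at most $\frac14$. Hence $G$ and $\hat G$ have norm at most $e^{1/4}$, and $|G(z)/z^M|$ and $|\hat G(z)/z^M|$ are at least $\frac34$ for $|z|\ge1$. In particular, the $t$-points have $\chi\le2$.

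We put both lists into balanced order. By Theorem 7, we obtain $G$ with error $\lesssim u$. Since $\|G/(x-\sigma_j)\|\le2\|G\|$, we also obtain $P:=\sum_jw'_j\,G/(x-\sigma_j)$ with error $\lesssim u\|f\|$. The right-hand side of (9) is the value at $t_i$ of

$$\frac{t^{M-1}P(1/t)}{t^MG(1/t)}.$$

By Theorem 11, the remainder tree evaluates the numerator with error $\lesssim u\|f\|$ and the denominator with error $\lesssim u$. Here, both theorems are used with $M\le n^2$ points and a unit roundoff enlarged by $n^{O(1)}$. The denominator has modulus at least $\frac34$, so (9) is obtained with error $\lesssim u\|f\|$.

The block costs $O(M\log^2M)=O(m\log^3n)$ operations. Adding the blocks and inserting the result into (8), we arrive at the following theorem.

**Theorem 14.** *Let $x_1,\dots,x_n$ be arbitrary points in the closed unit disk. From $O(\log n)$ bits of each point, and with $\tilde O(n)$ bit operations, one can construct a straight-line program of length $O(n\log^4n)$ with the following properties. In exact arithmetic, it maps the points and the coefficients of any $f$ of degree less than $n$ to $f(x_1),\dots,f(x_n)$. For every $u\le n^{-c}$, each computed value has error at most $n^{O(1)}u\,\|f\|$.*

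### 3.2. Backward Stable Interpolation

With Theorem 14, residuals can be computed accurately, so we can apply one step of iterative refinement. Let $u\le n^{-c}/\kappa^2$, and note that $\|v\|_\infty\le\|F\|$.

Algorithm 1 returns a polynomial $F_0$ with residual $\lesssim\kappa u\|F\|$ and with $\|F_0\|\le2\|F\|$. We compute the values $r_i:=v_i-F_0(x_i)$ with error $\lesssim u\|F\|$, so that $\|\tilde r\|_\infty\lesssim\kappa u\|F\|$. A second run of Algorithm 1, on the values $\tilde r_i$, returns a polynomial $F_1$ with residual $\lesssim\kappa^2u^2\|F\|\le u\|F\|$. Its norm is at most $2n\kappa\|\tilde r\|_\infty\le\|F\|$. Hence rounding $F_0+F_1$ adds an error of only $O(u)\|F\|$. This proves:

**Theorem 15.** *Let $x_1,\dots,x_n$ be distinct points in the closed unit disk, and let $u\le n^{-c}/\kappa^2$. After $\tilde O(n)$ bit operations of preprocessing, $O(n\log^4n)$ floating-point operations suffice to compute a polynomial $\tilde F$ of degree less than $n$ with*

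$$\max_i|\tilde F(x_i)-v_i|\le n^{O(1)}u\,\|F\|\qquad\text{and}\qquad\|\tilde F-F\|\le n^{O(1)}\kappa u\,\|F\|.$$

### 3.3. The Bit Complexity of Interpolation

We finally adopt the model of [10], in which approximations of the input cost as much as reading them. Suppose that $|v_i|\le2^V$ and $|\lambda_i|\ge2^{-\Lambda}$, with $V,\Lambda\ge1$. For points in the unit disk, [10, Theorem 10] computes $\tilde F$ with $\|\tilde F-F\|\le2^{-L}$ in $\tilde O(n(n+L+V+\Lambda))$ bit operations.

By Theorem 12, mantissas of $L+V+2\log\kappa+O(\log n)$ bits suffice for Algorithm 1. The computation has depth polylogarithmic in $n$, so the exponents have polylogarithmic length. The cost is therefore $\tilde O(n(L+V+\log\kappa))$.

To compare the two bounds, we estimate $\kappa$ in terms of $\Lambda$. The function $\psi(z):=\ln|g(z)/z^n|$ is harmonic in $|z|>1$, including $\infty$, and $\psi(\infty)=0$. By (7) and the minimum principle, $\psi\ge-B$ for $|z|\ge\rho$, where $B:=\Lambda+2\ln n+1$. Harnack's inequality for $\psi+B$ gives $\psi\le2B/\delta$ on the circle $|z|=\rho(1+\delta)$. With $\delta:=\sqrt{B/n}$, we get

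$$\ln|g(z)|\le\frac{2B}\delta+1+n\delta=1+3\sqrt{nB}$$

on that circle, and thus $\ln\|g\|=O(\sqrt{nB})$. Synthetic division shows that $\|\ell_i\|\le n\,2^\Lambda\|g\|$. Hence $\log\kappa=O\big(\Lambda+\sqrt{n(\Lambda+\log n)}\big)$, and we have shown:

**Theorem 16.** *Let $x_1,\dots,x_n$ be distinct points in the closed unit disk, let $|v_i|\le2^V$, and let $\bar\kappa\ge\kappa$ be given. Then Algorithm 1 computes $\tilde F$ with $\|\tilde F-F\|\le2^{-L}$ using*

$$\tilde O\big(n(L+V+\log\bar\kappa)\big)$$

*bit operations. If $\Lambda$ is given instead of $\bar\kappa$, the cost is $\tilde O\big(n(L+V+\Lambda+\sqrt{n\Lambda})\big)$.*

Points of modulus up to $2^\Gamma$, with $\Gamma\ge1$, can be scaled into the disk, which increases $\Lambda$ by at most $n\Gamma$. This recovers the bound $\tilde O(n(n\Gamma+L+V+\Lambda))$ of [10].

## A. Appendix

### A.1. Proof of Theorem 3

Two equal points can be given opposite signs and removed, so we may assume that the points are distinct. For $y=\xi+\mathrm i\zeta$, let

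$$\mathbf m(y):=(1,\xi,\zeta,\xi^2,\xi\zeta,\zeta^2)\in\mathbb R^6.$$

We fix a half-open square containing all points and consider its dyadic subsquares.

*The construction.* We maintain weights $w_i\in[-1,1]$, initially zero, and call $i$ *free* if $|w_i|<1$. We process the squares containing at least two points, children before parents. To process $Q$, we repeat the following step as long as the vectors $\mathbf m(y_i)$ of the free points in $Q$ are linearly dependent. We choose a dependence, and add to $w$ the least positive multiple of it that makes another weight equal to $\pm1$.

Afterwards, at most 6 points of $Q$ are free. So at most 24 points of a square are free when its processing begins. Let $\delta^Q$ be the total change of $w$ while $Q$ is processed, with $\delta^Q:=0$ if $Q$ contains at most one point. Then $\delta^Q$ is supported on at most 24 points of $Q$, its entries have modulus at most 2, and

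$$\sum_i\delta_i^Q\,\mathbf m(y_i)=0.\tag{10}$$

At the end, $w=\sum_Q\delta^Q$ and $\sum_iw_i=0$, and some number $k\le6$ of weights are free. Their sum is an integer of modulus at most $k$. It has the parity of $m-k$, hence of $k$. We can thus replace the free weights by signs with the same sum. This defines the $\varepsilon_i$, and it changes $\sum_iw_i\varphi_{z,t}(y_i)$ by at most 12.

*The discrepancy.* Fix $z$ and $t$, and write $\varphi:=\varphi_{z,t}$. Let a square $Q$ have side $s$ and distance $d$ from $z$. We call $Q$ *near* if $s>t$ and $d<s$, and *far* otherwise. We bound $\sum_Q\sum_i\delta_i^Q\varphi(y_i)$ separately for the two kinds.

The third partial derivatives of $\varphi$ at $y$ are $O\big(t^2/(|y-z|+t)^5\big)$. By (10) and Taylor's theorem, $Q$ contributes $O\big(s^3t^2/(d+t)^5\big)$. If $Q$ is far, then $\max(s,t)\le d+t$, so every $y\in Q$ satisfies $|y-z|+\max(s,t)\le4(d+t)$. Each square has area $s^2$. Therefore the far squares of side $s$ together contribute

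$$O\Big(st^2\int_{\mathbb C}\frac{dA(y)}{(|y-z|+\max(s,t))^5}\Big)=O\Big(\min\Big(\frac st,\frac{t^2}{s^2}\Big)\Big).$$

The sum of these bounds over all dyadic sides $s$ is $O(1)$.

For the near squares, we sum point by point. There are at most 9 near squares of each side, and all ancestors of a near square are near. For a point $y_i$ that lies in a near square, let $Q(i)$ be the smallest such square, and let $s$ be its side. Then $\sum_{Q\text{ near}}\delta_i^Q$ is the total change of $w_i$ from the processing of $Q(i)$ up to and including that of the root. It has modulus at most 2. It vanishes unless $i$ is among the at most 24 points of $Q(i)$ that are free when $Q(i)$ is reached.

The child of $Q(i)$ containing $y_i$ is far. So $s/2\le t$ or $|y_i-z|\ge s/2$, and in both cases $\varphi(y_i)\le4t^2/s^2$. The near squares therefore contribute at most

$$\sum_{\text{dyadic }s>t}9\cdot24\cdot2\cdot\frac{4t^2}{s^2}=O(1).$$

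This proves the existence of $C_0$.

*The cost.* For Gaussian integers of modulus at most $2^b$, we start from a square of side $2^{b+2}$ with integer corners. The quadtree then has depth at most $b+2$, and $O(m(b+1))$ squares are processed. Each of them takes at most 24 steps on at most 24 vectors.

It remains to bound the length of the weights. After $Q$ has been processed, we have $\sum_{y_i\in Q}w_i\mathbf m(y_i)=0$, and the vectors of the free points are independent. So the free weights are the unique solution of a linear system with at most 6 unknowns and integer coefficients of $O(b+\log m)$ bits. By Cramer's rule, they have $O(b+\log m)$ bits in lowest terms. The bounded number of steps within one square increases this length only by a constant factor. □

### A.2. Proof of Theorem 10

Let $h^*:=p^{-1}\bmod x^d$ and $H:=\|h^*\|$. Then $H\ge1$, $\|G\|\ge1$, and $\|G\|H\le K$. Truncation does not increase the norm.

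*The inverse.* A Newton step that starts from $\|h\|\le2H$ commits a rounding error of at most $\beta H$, where $\beta$ is a fixed multiple of $\eta K$. By the hypothesis, we may assume that $81\beta K^3\le1$. An exact step modulo $x^j$ maps $h^*+e$ to $h^*-pe^2$.

We claim that $\|h-(h^*\bmod x^j)\|\le2\beta H$ after the two steps for order $j$. This is true for $j=1$, where $h=1$. At the next order $j'\le2j$, the initial error is $e=e_0-x^jw$, with $\|e_0\|\le2\beta H$ and $\|w\|\le H$. Since $x^{2j}$ vanishes modulo $x^{j'}$,

$$\|pe^2\bmod x^{j'}\|\le\|G\|\,(4\beta^2+4\beta)H^2\le8\beta KH.$$

So the error after the first step is at most $9\beta KH\le H$. After the second step, it is at most $(81\beta^2K^3+\beta)H\le2\beta H$. This proves the claim. In particular, the final $h$ satisfies

$$\|h\|\le2H,\qquad\|(1-ph)\bmod x^d\|\le2\beta K.$$

*The quotient.* We compute modulo $x^d$. Let $q^*:=h^*\phi$ be the reversed exact quotient, and let $W:=\|f\|+\|G\|\,\|q^*\|$. We have $\|q_0-q^*\|=O(\beta H)\,W$. Hence $\|G\|\,\|q_0\|=O(W)$, and $s:=\phi-pq_0$ has norm $O(\beta K)\,W$.

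The computed residual is $\tilde s=s+\xi$ with $\|\xi\|=O(\eta)W$, so $\|\tilde s\|=O(\beta K)\,W$ as well. Next, $q_1=q_0+h\tilde s+\xi'$, where

$$\|G\|\,\|\xi'\|=O(\eta)\big(K\|\tilde s\|+\|G\|\,\|q_0\|\big)=O(\eta)\,W,$$

because $\beta K^2\le1$. For the same reason, $\|G\|\,\|q_1\|=O(W)$. Now

$$\phi-pq_1=(1-ph)\,\tilde s-\xi-p\,\xi'.$$

The right-hand side has norm $O(\beta^2K^2+\eta)\,W$. This is $O(\eta)\,W$, since $\beta^2K^2=O(\eta^2K^4)=O(\eta)$.

The coefficients of $\phi-pq_1$ are the $d$ highest coefficients of $f-\tilde QG$. Step 3 computes the remaining $m$ coefficients with error $O(\eta)\big(\|f\|+\|G\|\,\|q_1\|\big)=O(\eta)\,W$. Together, the two estimates prove the theorem. □
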